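\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cau}{\mathcal{C}}
\newcommand{\pt}{\mathfrak{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}

\title{Truncate-and-Restart: Lower Bounds on Basis Conditioning for Normal Matrices with Polygonal Limit Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the truncated Arnoldi process, which orthogonalizes each new Krylov vector against only $t$ predecessors. Let $A$ be a bounded normal operator, and let the spectral measure of the starting vector be regular in the sense of Stahl and Totik, with support of positive capacity. We prove that, for every fixed $t$ and all large $m$, the first $m$ basis vectors have condition number at least $\exp(c\sqrt m)$, unless the support lies on a line or its equilibrium measure has an algebraic Cauchy transform. No polygon is exceptional. The constant $c>0$ depends on $t$ and the measure and is not explicit. For large normal matrices whose spectral measures approach such a nonexceptional measure, it follows that the adaptive restarted methods of G\"uttel, Liu, and Nyman with threshold $\tau$ have cycles of length $O(\log^2\tau)$, provided that the sketches of the first cycle are subspace embeddings. For polygons and $t\le1$, the growth is exponential and the sharp order is $\log\tau$. For every $t\geq 3$ we also give curves other than ellipses on which the basis stays well conditioned.
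\end{abstract}

\section{Introduction}\label{sec:intro}

Krylov approximations to $f(A)b$, for a large non-Hermitian matrix $A\in\C^{N\times N}$, are built from a basis $B_m=[b_1\ \cdots\ b_m]$ of $\spn\{b,Ab,\dots,A^{m-1}b\}$. An orthonormal basis costs $O(Nm^2)$ operations. The \emph{truncated Arnoldi process} \cite{Saad} reduces this to $O(Nmt)$, and \emph{randomized sketching} makes the resulting basis usable as long as it is not too ill conditioned \cite{GSch,NT}.

G\"uttel, Liu, and Nyman \cite{GLN} turn this restriction into an \emph{adaptive restarting} rule. A cycle ends when a sketched estimate of the basis condition number exceeds a threshold $\tau$, and the length of the first cycle caps all later ones. Their convergence theorem for these methods holds for any cycle lengths and does not say which lengths occur. In their experiments, with $\tau=10^6$ and $t\le2$, the average length ranges from $8$ to about $200$, and the shortest cycles make the methods slower than ordinary restarting. We ask whether a larger fixed $t$, or a larger $\tau$, can make the cycles long.

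Two lines of earlier work bear on this question. The first concerns \emph{power bases}, the case $t=0$, whose ill-conditioning is well understood for Hermitian matrices \cite{Beck,BT}. For $t\ge1$ the recurrence coefficients depend nonlinearly on the basis. G\"uttel and Simunec \cite{GSim} show that geometric growth of the condition number is possible when partially orthogonalized vectors are appended to a basis, which does not bound the growth from below for a given matrix. For Hermitian $A$ and $t=1$ the dynamics are those of steepest descent, analyzed by Akaike \cite{Aka}; see \cite{CST} for the related restarted iteration.

The second line concerns \emph{exact short recurrences}. The Faber--Manteuffel theorem \cite{FM} identifies the matrices for which truncation preserves orthogonality for every starting vector. Results of Duren \cite{Dur} and of Putinar and Stylianopoulos \cite{PS} single out ellipses for certain measures on curves and domains. These theorems leave open that a truncated basis, though not orthogonal, is well conditioned, and sketching needs no more than that.

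We rule this out for normal operators with a regular spectral measure, apart from the exceptional supports named in the abstract. Theorem~\ref{thm:main} gives, for every fixed $t$ and all large $m$,
\[
e^{c\sqrt m}\le\kappa(B_m)\le e^{Cm}.
\]
It applies, for example, to arclength on a polygon and to area on the region it encloses. We know of no earlier superpolynomial lower bound that holds for a given spectral measure and every $t$. For large normal matrices with such a limiting measure, doubling the number of digits in $\tau$ thus raises our ceiling on the cycle length by only a factor of four. We work in exact arithmetic, and we do not determine whether $\sqrt m$ can be replaced by $m$ for $t\ge2$.

The proof starts from the observation that, for normal $A$, the truncated Arnoldi process is an isospectral iteration up to a square-summable defect. Over $o(\sqrt m)$ steps near step $m$ it typically stays close to one algebraic spectral curve. A well-conditioned basis, however, must reproduce the equilibrium potential of the spectrum over the same stretch. We borrow the viewpoint of discrete isospectral maps from Moser and Veselov \cite{MV}, the algebraic curve of a commuting pair from \cite{BC,Kri,vMM}, and the use of limits of shifted recurrences from \cite{LS}. The versions we need are proved below.

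Section~\ref{sec:process} derives the conservation laws, and Section~\ref{sec:free} describes processes without defect. The lower bound is proved in Section~\ref{sec:growth} and applied to restarting in Section~\ref{sec:restart}. Section~\ref{sec:concl} lists open questions.

Throughout, $\langle x,y\rangle=y^*x$, and $\kappa(B)=\|B\|\|B^\dagger\|$ for $B$ of full column rank. If the columns have unit norm, then $\kappa(B)\ge\|B^\dagger\|\ge1$. We write $z-A$ for $zI-A$ and $\|q\|_K=\max_K|q|$. An analytic function $\chi$ is algebraic if $P(z,\chi(z))\equiv0$ for some polynomial $P\ne0$.

\section{The truncated Arnoldi process for normal operators}\label{sec:process}

Let $A$ be a bounded normal operator with $\|A\|\le\alpha$, and let $b_1$ be a unit vector. The process with truncation parameter $t\ge0$ computes
\begin{equation}\label{eq:rec}
h_jb_{j+1}=Ab_j-\sum_{i=j-t+1}^{j}h_{ij}b_i,\qquad h_{ij}=b_i^*Ab_j,
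\end{equation}
where $h_j=h_{j+1,j}>0$ normalizes $b_{j+1}$ and terms with $i<1$ are omitted. By induction, any $t+1$ consecutive vectors are orthonormal. We set $h_{il}=0$ unless $-1\le l-i\le t-1$. The matrix $H=(h_{il})$ has entries bounded by $\alpha$, so $\|H\|\le(t+1)\alpha$. We fix $R=4(t+1)\alpha$.

\subsection{Spectral measures and basis polynomials}

The Gram matrix of the basis depends only on the spectral measure $\mu$ of $(A,b_1)$, defined by $b_1^*\varphi(A)b_1=\int\varphi\,d\mu$. We assume that its support $K$ has positive logarithmic capacity $\cp K$. In particular, $K$ is infinite and \eqref{eq:rec} does not break down. Finite matrices are treated in Section~\ref{sec:restart}.

Let $\omega$ be the equilibrium measure of $K$. On the unbounded component $\Omega$ of $\C\setminus K$, the Green function and the Cauchy transform are
\[
g(z)=\int\log|z-\zeta|\,d\omega(\zeta)-\log\cp K,\qquad
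\Cau(z)=2\partial_zg(z)=\int\frac{d\omega(\zeta)}{z-\zeta}.
\]
The measure $\mu$ is \emph{regular} if the $n$th root of the least $L^2(\mu)$ norm of a monic polynomial of degree $n$ tends to $\cp K$. A sufficient condition is that all small discs of radius $r$ centered in $K$ have measure at least $r^C$ for some $C$ \cite[Section~4.2]{ST}. We also use the Fekete polynomials $q_n$ \cite[Chapter~III]{SaT}. They are monic of degree $n$ with zeros in $K$, their normalized zero counting measures converge weakly to $\omega$, and $\|q_n\|_K^{1/n}\to\cp K$.

We have $b_j=p_j(A)b_1$, where $p_j$ has degree $j-1$ and the row $p=(p_j)$ solves $pH=zp$. The next lemma also covers matrices indexed by $\mathbb Z$.

\begin{lemma}[Ratios of basis polynomials]\label{lem:ratio}
Let $H$ be a one-sided or two-sided matrix with the above band structure, entries bounded by $\alpha$, and positive subdiagonal. For $|z|\ge R$, the solutions of $pH=zp$ that are square summable at $-\infty$ form a one-dimensional space. With $H_j$ denoting the compression of $H$ to indices at most $j$,
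\begin{equation}\label{eq:ratio}
r_j(z):=\frac{p_{j+1}(z)}{p_j(z)}=\frac1{h_j\,e_j^\top(z-H_j)^{-1}e_j}.
\end{equation}
Moreover, $|r_j(z)|\ge3|z|/R\geq 3$, and $r_j(z)\sim z/h_j$ as $z\to\infty$.
\end{lemma}

\begin{proof}
The equations with column index at most $j$ read $(p_i)_{i\le j}(z-H_j)=h_jp_{j+1}e_j^\top$. They determine the earlier entries from $p_{j+1}$, and the remaining equations determine the later ones. The Neumann series gives $|z\,e_j^\top(z-H_j)^{-1}e_j-1|\le1/3$, with limit $0$ at infinity.
\end{proof}

We write $\phi_j=r_j'/r_j$ and regard it as an element of the Banach space $\mathcal B$ of continuous functions on the circle $|z|=2R$. By the Neumann series, $\phi_j$ depends continuously on $H$ under entrywise convergence.

\subsection{An energy identity and approximate conservation laws}

From here to the end of Section~\ref{sec:free}, let $t\ge1$. The \emph{defect}
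\[
d_j=A^*b_j-\sum_{l=j-1}^{j+t-1}\overline{h_{jl}}\,b_l
\]
is the component of $A^*b_j$ orthogonal to the orthonormal vectors $b_{j-1},\dots,b_{j+t-1}$. Define
\[
\Pi_j=b_jb_j^*,\qquad X_j=h_jb_{j+1}b_j^*,\qquad Y_j=\sum_{i\le j<l}h_{il}\,b_ib_l^*,
\]
with $X_0=Y_0=0$, and, for $\nu\in\C\setminus\{0,1\}$,
\[
M_j(\nu)=A+\frac{X_j}{\nu-1}-\frac{Y_j}{\nu},\qquad
E_j(\nu)=I+\frac{\Pi_j}{\nu-1},\qquad E_j(\nu)^{-1}=I-\frac{\Pi_j}{\nu}.
\]
We shall follow the complex measures $\sigma_j$ and the numbers $T_j$ and $D_j$ given by
\begin{gather*}
\int\varphi\,d\sigma_j=\tr\bigl(\varphi(A)(X_j-Y_j)\bigr),\qquad
T_j(k,\nu)=\tr\bigl(M_j(\nu)^k-A^k\bigr),\\
D_j=\int\bar\zeta\,d\sigma_j(\zeta)=h_j^2-\sum_{i\le j<l}|h_{il}|^2.
\end{gather*}
All traces are taken of operators of finite rank.

\begin{lemma}[Conservation up to the defect]\label{lem:cons}
For every continuous $\varphi$, every $k\ge1$, and every $\nu\ne0,1$,
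\begin{gather}
\int\varphi\,d(\sigma_j-\sigma_{j-1})=d_j^*\varphi(A)b_j,\label{eq:sigma}\\
|T_j(k,\nu)-T_{j-1}(k,\nu)|\le C\|d_j\|,\label{eq:T}
\end{gather}
where $C$ does not depend on $j$. In particular,
\begin{equation}\label{eq:energy}
\sum_{i=1}^j\|d_i\|^2=D_j\le h_j^2\le\alpha^2.
\end{equation}
If $K$ is not contained in a line, then $D_1>0$.
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_j$. Local orthonormality gives $X_{j-1}\Pi=\Pi X_j=0$ and
\[
Y_{j-1}\Pi=\sum_{i<j}h_{ij}b_ib_j^*,\qquad \Pi Y_j=\sum_{l>j}h_{jl}b_jb_l^*,\qquad Y_j-Y_{j-1}=\Pi Y_j-Y_{j-1}\Pi.
\]
By \eqref{eq:rec} and the definition of $d_j$,
\[
A\Pi=X_j+h_{jj}\Pi+Y_{j-1}\Pi,\qquad \Pi A=X_{j-1}+h_{jj}\Pi+\Pi Y_j+b_jd_j^*.
\]
Subtracting, we obtain
\begin{equation}\label{eq:flux}
(X_j-Y_j)-(X_{j-1}-Y_{j-1})=A\Pi-\Pi A+b_jd_j^*.
\end{equation}
Multiplying by $\varphi(A)$, which commutes with $A$, and taking traces proves \eqref{eq:sigma}. The choice $\varphi(A)=A^*$ gives $D_j-D_{j-1}=\|d_j\|^2$ and hence \eqref{eq:energy}.

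Since $1/\nu+1/(\nu(\nu-1))=1/(\nu-1)$, the same relations give
\[
M_{j-1}E_j-E_jM_j=\frac{X_{j-1}-X_j+A\Pi-\Pi A+Y_j-Y_{j-1}}{\nu-1}=-\frac{b_jd_j^*}{\nu-1}.
\]
Equivalently,
\begin{equation}\label{eq:lax}
M_j=E_j^{-1}M_{j-1}E_j+\nu^{-1}b_jd_j^*.
\end{equation}
As $E_j-I$ has finite rank, $\tr(E_j^{-1}M_{j-1}^kE_j-M_{j-1}^k)=0$. The operators in \eqref{eq:lax} are bounded uniformly in $j$, and the last term has trace norm $\|d_j\|/|\nu|$. This proves \eqref{eq:T}.

If $d_1=0$, then $\bar\zeta=q(\zeta)$ on $K$ for a polynomial $q$. For $\deg q\ge2$ this implies $\zeta=\bar q(q(\zeta))$, where $\bar q$ has the conjugate coefficients, so $K$ would be finite. For $\deg q\le1$ the solutions lie on a line.
\end{proof}

For Hermitian $A$ and $t=1$, \eqref{eq:energy} contains Akaike's observation that $h_j$ is nondecreasing \cite{Aka}. The comparison of rows with columns that underlies it resembles the Berger--Shaw trace estimate \cite{BS}.

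\section{Defect-free processes}\label{sec:free}

Because $d_j\to0$, the process eventually resembles one with no defect. A \emph{defect-free process} consists of a normal operator $A$ with $\|A\|\le\alpha$, vectors $(b_j)_{j\in\mathbb Z}$ of which any $t+1$ consecutive ones are orthonormal, and a two-sided matrix $H$ as in Lemma~\ref{lem:ratio}, such that
\begin{equation}\label{eq:free}
Ab_l=\sum_ih_{il}b_i,\qquad A^*b_i=\sum_l\overline{h_{il}}\,b_l,\qquad D_0>0.
\end{equation}
Here $X_j$ and $Y_j$ are given by their formulas for all $j\in\mathbb Z$. By \eqref{eq:sigma} and \eqref{eq:T}, the quantities $\sigma=\sigma_j$, $T=T_j$, and $D=D_j$ do not depend on $j$. We normalize the solution of Lemma~\ref{lem:ratio} by $p_0=1$. Then $p_j$ has exact order $z^j$ at infinity, so the functions $p_j$ are linearly independent.

Let $\chi$ be algebraic and analytic for $|z|>R$. The field $\F=\C(z,\chi)$ is the field of meromorphic functions on a compact Riemann surface $\mathcal X$. For a nonzero vector $y$ over $\F$ and $\pt\in\mathcal X$, let $\ord_\pt y$ be the least order at $\pt$ of an entry of $y$. An element of $\F$ has \emph{height} at most $n$ if it is a quotient of polynomials in $(z,\chi)$ of degree at most $n$. Given a finite set $\mathcal S\subset\mathcal X$, we say that the process has \emph{type} $(\chi,\mathcal S)$ if every $p_j$ belongs to $\F$ and there are nonzero \emph{state vectors} $y_j$ over $\F$, of fixed length, such that $\ord_\pt y_j$ is independent of $j$ for each $\pt\notin\mathcal S$.

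\subsection{Processes of finite dimension}

\begin{lemma}[The finite-dimensional case]\label{lem:finite}
Suppose that the vectors of a defect-free process span a finite-dimensional space. Then the process has one of finitely many types determined by the function $T$. The entries of $y_j/p_{j+1}$ have height bounded independently of $j$.
\end{lemma}

\begin{proof}
The span reduces $A$ by \eqref{eq:free}, and restricting to it does not change $T$. By \eqref{eq:free}, the Gram matrix $G=(b_i^*b_l)$ commutes with $H$. Write $G=U^*+I+U$, where $U$ is supported on $l-i\ge t+1$. The commutator of $H$ with $U$ is supported on $l-i\ge t$, and that with $U^*$ on $l-i\le-2$. Hence both vanish.

The row $pU$ is therefore another solution as in Lemma~\ref{lem:ratio}, and $pU=(\nu(z)-1)p$ for an analytic function $\nu$. From $|r_j|\ge3$ we get $|\nu-1|\le1/6$. Since $G$ has finite rank, $U\ne0$. The last nonzero entry of a nonzero column of $U$ dominates the corresponding entry of $pU$ as $z\to\infty$, so $\nu\not\equiv1$.

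Define the row vectors $y_j=\sum_{i\le j}p_ib_i^*$. Local orthonormality gives
\begin{equation}\label{eq:y}
y_jb_i=\nu p_i\quad(j-t\le i\le j),\qquad y_jb_{j+1}=(\nu-1)p_{j+1}.
\end{equation}
Using $zp_l=\sum_ip_ih_{il}$ and $b_i^*A=\sum_lh_{il}b_l^*$, and canceling the terms with $i,l\le j$, we find
\begin{equation}\label{eq:cd}
y_j(z-A)=h_jp_{j+1}b_j^*-\sum_{i\le j<l}p_ih_{il}b_l^*=y_j\Bigl(\frac{X_j}{\nu-1}-\frac{Y_j}{\nu}\Bigr).
\end{equation}
Thus $z$ is an eigenvalue of $M_0(\nu(z))$, and $\nu(z)$ is a root of
\[
\Delta(z,\nu)=\frac{\det(z-M_0(\nu))}{\det(z-A)}=\exp\Bigl(-\sum_{k\ge1}\frac{T(k,\nu)}{kz^k}\Bigr).
\]
The expansion holds for fixed $\nu$ and large $z$. It shows that the nonzero rational function $\Delta$ is determined by $T$. Hence $\nu(z)$ is one of finitely many algebraic functions determined by $T$.

Take $\chi=\nu$. From \eqref{eq:y} and \eqref{eq:cd},
\[
\frac{y_j}{p_{j+1}}=h_jb_j^*\bigl(z-A+Y_j/\nu\bigr)^{-1},\qquad \frac{p_j}{p_{j+1}}=\frac1\nu\,\frac{y_j}{p_{j+1}}\,b_j.
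\]
So $p_j$ and the entries of $y_j$ lie in $\F$, and Cramer's rule bounds the heights in the first formula. Finally, \eqref{eq:y} gives $y_j=y_{j-1}E_j(\nu)$. Both $E_j$ and $E_j^{-1}$ are holomorphic outside the finite set $\mathcal S=\{\pt:\nu(\pt)\in\{0,1\}\}$, so $\ord_\pt y_j=\ord_\pt y_{j-1}$ there.
\end{proof}

\begin{lemma}[Frequent nonnormality forces finite dimension]\label{lem:dich}
In a defect-free process, suppose that the indices $j>0$ for which column $j$ of $H^*H-HH^*$ is nonzero have a positive asymptotic density. Then the $b_j$ span a finite-dimensional space.
\end{lemma}

\begin{proof}
Since $A^*A=AA^*$, each such column is a linear relation among $b_{j-t},\dots,b_{j+t}$. Let $e$ be the largest index occurring in it. Applying $A^k$ to the relation, and using that the subdiagonal is positive, gives
\[
b_{e+k}\in\spn\{b_i:\ j-t-kt\le i<e+k\}.
\]
For large $n$ we can choose such a $j\le n-t$ with $n-j=o(n)$. Hence $b_n\in\spn\{b_0,\dots,b_{n-1}\}$ for all large $n$. The decreasing spaces $\spn\{b_i:i\ge n\}$, $n\geq 0$, are thus finite-dimensional and eventually equal to one space $V$. The second relation in \eqref{eq:free} shows that $A^*V\subset V$. Solving it for $b_{i-1}$ then shows, by descending induction, that every $b_i$ lies in $V$.
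\end{proof}

\subsection{Processes with a normal recurrence matrix}

The first step of the next proof is the classical argument of Burchnall and Chaundy \cite{BC,Kri,vMM}. The condition $D>0$ is essential in the second step, since it excludes Hermitian tridiagonal matrices, which need have no algebraic structure.

\begin{lemma}[The normal case]\label{lem:normal}
Consider a defect-free process with $H^*H=HH^*$ whose vectors span an infinite-dimensional space. Then the process has one of finitely many types determined by $\sigma$, with state vectors $y_j=(p_{j-t+2},\dots,p_{j+1})$.
\end{lemma}

\begin{proof}
\emph{Step 1: the curve.}
By Lemma~\ref{lem:ratio} and normality, $pH^*=w(z)p$ for a function $w$ that is analytic for $|z|>R$. The functions $z^kw^l=(pH^k(H^*)^l)_0$ with $k+l\le n$ lie in the span of the $p_i$ with $|i|\le tn$. For large $n$ they are linearly dependent. Hence $F(z,w(z))\equiv0$ for an irreducible polynomial $F$. Then $pF(H,H^*)=0$, and the independence of the $p_i$ gives $F(H,H^*)=0$. By \eqref{eq:free}, $F(A,A^*)b_j=0$ for all $j$. The spectral measures of the $b_j$, and therefore $\sigma$, are supported on $\{\zeta:F(\zeta,\bar\zeta)=0\}$.

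The flipped matrix $(h_{-l,-i})_{i,l}$ is normal, has the same band structure, and has the same value of $D$. Thus $Hx=zx$ has a solution $x(z)$ that is square summable at $+\infty$, unique up to scaling, and $H^*x=\tilde w(z)x$. Let $Q=(z-H)^{-1}$. Row $t$ of $Q$ is a nonzero multiple of $p$ on indices at most $t$, and column $0$ is a multiple of $x$ on nonnegative indices. Entry $(t,0)$ of $QH^*=H^*Q$ reads $wQ_{t0}=\tilde wQ_{t0}$, so $\tilde w=w$.

\emph{Step 2: uniqueness of joint solutions.}
We claim that, for large $z$, every row $q$ with
\begin{equation}\label{eq:joint}
qH=zq,\qquad qH^*=wq
\end{equation}
and $w=w(z)$ is a multiple of $p$. No growth condition is imposed on $q$. Let $q_-$ agree with $q$ on nonpositive indices and vanish elsewhere. The row $a=q_-(z-H)$ has finite support. The row $q'=q_--aQ$ solves the first equation and is square summable at $+\infty$. The difference $q-q'$ is square summable at $-\infty$ and so is a multiple of $p$. Consequently $q'$ solves both equations, and we must show that $q'=0$.

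If $H$ has no nonzero entry above the diagonal, then $q'_{j+1}=r_jq'_j$, and $q'=0$ follows. Otherwise, let $k\ge1$ be the upper bandwidth of $H$. The formula $w=\sum_l\overline{h_{il}}\,p_l/p_i$ shows that $w(z)\sim w_kz^k$ with $w_k\ne0$. If $k=1$, then $|w_1|=|h_{i,i+1}|/h_i<1$, because $D=h_i^2-|h_{i,i+1}|^2>0$. Suppose that $q'\neq0$. Taking adjoints in \eqref{eq:joint} shows that $(q')^*$ is a multiple of $x(\overline{w(z)})$ and that
\[
\bar z=w\bigl(\overline{w(z)}\bigr).
\]
The modulus of the right side has order $|z|^{k^2}$ for $k\ge2$ and is asymptotic to $|w_1|^2|z|$ for $k=1$. Both are impossible for large $z$, which proves the claim.

\emph{Step 3: the type.}
At any $(z,w)\in\C^2$, a solution of \eqref{eq:joint} is determined by $(q_1,\dots,q_t)$. The first equation gives the later entries and the second gives the earlier ones, with coefficients polynomial in $(z,w)$. So \eqref{eq:joint} is equivalent to a linear system with polynomial coefficients in $t$ unknowns. On the irreducible curve $F=0$, this system has its generic rank at all but finitely many points. By Step~2 that rank is $t-1$. Cramer's rule gives a solution $\hat p(z,w)$ with polynomial entries that spans the solution space at all but finitely many points of the curve. In particular, $p_j=\hat p_j/\hat p_0\in\F=\C(z,w)$.

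The two recurrences express $y_{j+1}$ through $y_j$, and $y_j$ through $y_{j+1}$, with polynomial coefficients. The process therefore has type $(w,\mathcal S)$, where $\mathcal S$ consists of the poles of $z$ and of $w$ on $\mathcal X$.

\emph{Step 4: $\sigma$ determines the curve.}
Steps 2 and 3 for the flipped matrix give a column $\hat x(z,w)$ that spans the solutions of $Hx=zx$, $H^*x=wx$ at all but finitely many points of the curve. Set
\[
W=h_0\hat p_1\hat x_0-\sum_{i\le0<l}h_{il}\hat p_i\hat x_l.
\]
Along $(z,w(z))$, Lemma~\ref{lem:ratio} gives $W/(\hat p_0\hat x_0)\sim z$. So $W$ has only finitely many zeros on the curve.

Define measures $\mu_{il}$ by $\int\varphi\,d\mu_{il}=b_i^*\varphi(A)b_l$, and let $G(\zeta)$ be the Hermitian matrix of their densities with respect to $\sum_i2^{-|i|}\mu_{ii}$. By \eqref{eq:free}, almost everywhere,
\[
G(\zeta)H=HG(\zeta)=\zeta G(\zeta),\qquad G(\zeta)H^*=H^*G(\zeta)=\bar\zeta G(\zeta).
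\]
Thus, almost everywhere outside a finite set, $G(\zeta)=\gamma(\zeta)\hat x\hat p$ at the point $(\zeta,\bar\zeta)$, for a scalar $\gamma$. The density of $\sigma=h_0\mu_{01}-\sum_{i\le0<l}h_{il}\mu_{li}$ is then $\gamma W$.

If $\sigma$ had finite support, $G(\zeta)$ would vanish almost everywhere outside a finite set. All $b_j$ would lie in the sum of finitely many eigenspaces of $A$. In each eigenspace their components span at most $t$ dimensions, by \eqref{eq:free}. This contradicts the hypothesis, so $\sigma$ has infinite support. Two distinct irreducible curves share only finitely many points. Hence $\sigma$ determines $F$ up to a factor, and there are finitely many choices for $w$.
\end{proof}

\subsection{Averages of logarithmic derivatives}

\begin{lemma}[Averages for a fixed type]\label{lem:average}
For each type $(\chi,\mathcal S)$ there is a finite-dimensional space $\mathcal V\subset\mathcal B$ of algebraic functions, analytic for $|z|>R$, with the following property. Suppose that a process has this type and that the entries of $y_j/p_{j+1}$ have bounded height along a sequence $j\to\infty$. Then the distance from $(\phi_0+\dots+\phi_j)/(j+1)$ to $\mathcal V$ tends to zero along that sequence.
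\end{lemma}

\begin{proof}
The branch $\chi$ identifies $\{|z|>R\}\cup\{\infty\}$ with an open set $\mathcal U\subset\mathcal X$. For $\pt\notin\mathcal U$, let $\eta_\pt$ be the meromorphic differential with purely imaginary periods whose only poles are simple, with residue $1$ at $\pt$ and $-1$ at $\infty\in\mathcal U$. This normalized differential of the third kind exists, is unique, and depends continuously on $\pt$ away from its poles; see, e.g., \cite{FK}. By compactness of $\mathcal X\setminus\mathcal U$, the functions $\eta_\pt/dz$ are bounded in $\mathcal B$. Let $\mathcal V$ be the span of those with $\pt\in\mathcal S\setminus\mathcal U$.

The function $p_{j+1}$ has no zeros or poles in $\mathcal U$ other than $\infty$. A holomorphic differential with purely imaginary periods vanishes, so
\[
\phi_0+\dots+\phi_j=\frac{p_{j+1}'}{p_{j+1}}=\sum_{\pt\notin\mathcal U}(\ord_\pt p_{j+1})\frac{\eta_\pt}{dz}.
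\]
For $\pt\notin\mathcal S$ we have $\ord_\pt p_{j+1}=\ord_\pt y_0-\ord_\pt(y_j/p_{j+1})$. A nonzero function of bounded height has boundedly many zeros and poles, counted with multiplicity. The terms with $\pt\notin\mathcal S$ therefore have a bounded sum, and the other terms lie in $\mathcal V$.
\end{proof}

\section{Growth of the condition number}\label{sec:growth}

We return to the process \eqref{eq:rec} with any $t\ge0$.

\subsection{What a well-conditioned basis must satisfy}

\begin{lemma}[A window that reproduces the equilibrium potential]\label{lem:window}
Let $\mu$ be regular with $\cp K>0$. Suppose that, along a sequence $m\to\infty$, integers $L=L(m)\to\infty$ satisfy $\log\|B_m^\dagger\|=o(L)$ and $L=o(m)$. Then there are sets $I_m$ of $L$ consecutive indices, with $\min I_m\to\infty$, such that
\begin{equation}\label{eq:mean}
\frac1L\sum_{j\in I_m}\phi_j\to\Cau\quad\text{in }\mathcal B.
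\end{equation}
If $t\ge1$, they can be chosen so that also $\sum_{j\in I_m}\|d_j\|^2=O(L/m)$.
\end{lemma}

\begin{proof}
Split $\{1,\dots,JL\}$, where $J=\lfloor(m-1)/L\rfloor$, into $J$ windows $I=\{n,\dots,n+L-1\}$. For such a window let $x=q_L(H)e_n$, with $q_L$ the Fekete polynomial. The vector $x$ is supported on indices at most $n+L\le m$, and $B_mx=q_L(A)b_n$. Hence $\|x\|\le\|B_m^\dagger\|\|q_L\|_K$. Also $q_Lp_n=\sum_ix_ip_i$, and $|r_j|\ge3$ gives
\[
|q_L(z)p_n(z)|\le2\|B_m^\dagger\|\,\|q_L\|_K\,|p_{n+L}(z)|,\qquad |z|\ge R.
\]
Consequently, for some $\delta_m\to0$ independent of the window,
\[
u_I(z):=\frac1L\log\Bigl|\frac{p_{n+L}(z)}{p_n(z)}\Bigr|-g(z)\ge-\delta_m,\qquad |z|\ge R.
\]
The function $u_I$ is harmonic for $|z|>R$ and at infinity, where its value is $\log\cp K-L^{-1}\sum_{j\in I}\log h_j$.

The product $h_1\cdots h_{JL}$ is the $L^2(\mu)$ norm of a monic polynomial of degree $JL$. By regularity, the average over the windows of the nonnegative numbers $u_I(\infty)+\delta_m$ tends to zero. At least two thirds of these numbers are at most three times their average. For $t\ge1$, by \eqref{eq:energy}, at least two thirds of the windows have $\sum_{j\in I}\|d_j\|^2\le3\alpha^2/J$. Choose a window $I_m$, other than the first, with both properties. Harnack's inequality shows that $u_{I_m}\to0$ locally uniformly in $|z|>R$. Applying $2\partial_z$ gives \eqref{eq:mean}.
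\end{proof}

\subsection{The lower bound for every truncation parameter}

\begin{theorem}[Growth of the truncated Arnoldi condition number]\label{thm:main}
Let $A$ be a bounded normal operator, and let the spectral measure $\mu$ of $(A,b_1)$ be regular with support $K$ of positive capacity. Assume that $K$ is not contained in a line and that the Cauchy transform $\Cau$ of its equilibrium measure is not algebraic on $\Omega$. Then, for every $t\ge0$, there are $c,C>0$ depending on $\mu$ and $t$ such that
\[
e^{c\sqrt m}\le\|B_m^\dagger\|\le\kappa(B_m)\le e^{Cm}
\]
for all sufficiently large $m$.
\end{theorem}

\begin{proof}
For the upper bound, let $q=\sum_{i\le m}x_ip_i$ have unit norm in $L^2(\mu)$. The orthonormal polynomials of $\mu$ have their zeros in $\conv K$ and, by regularity, leading coefficients of at most exponential size. Thus $|q|\le e^{O(m)}$ on $|z|=R$. Since $x=q(H)e_1$, Cauchy's formula gives $\|x\|\le e^{O(m)}$. It remains to note that $\|B_m\|\le\sqrt m$.

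Suppose that the lower bound fails. Then $\log\|B_m^\dagger\|=o(\sqrt m)$ along a sequence, and we can apply Lemma~\ref{lem:window} with $L=o(\sqrt m)$. If $t=0$, then $\phi_j=1/z$, and \eqref{eq:mean} makes $\Cau$ algebraic. So let $t\ge1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:drift}
\sum_{j\in I_m}\|d_j\|=O(L/\sqrt m)\to0.
\end{equation}

\emph{Step 1: a stationary limit.}
Call a \emph{record} a pair of arrays indexed by $\mathbb Z^2$: a banded matrix $(h_{il})$ with entries bounded by $\alpha$, and complex measures $\mu_{il}$ on $K$ of total variation at most one. With entrywise and weak convergence, the records form a compact metrizable space. The index shift $\Theta$ acts continuously on it. Our process defines a record $\rho$ through $\int\varphi\,d\mu_{il}=b_i^*\varphi(A)b_l$, extended by zero to nonpositive indices.

Pass to a subsequence along which $\Theta^{\min I_m}\rho$ converges and the probability measures $L^{-1}\sum_{j\in I_m}\delta_{\Theta^j\rho}$ converge weakly. Their limit $P$ is shift invariant. It is carried by the limit points of sequences $\Theta^{j_m}\rho$ with $j_m\in I_m$. By \eqref{eq:mean} and the continuity of $\phi_0$,
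\begin{equation}\label{eq:expect}
\int\phi_0\,dP=\Cau.
\end{equation}

Each of these limit points is the record of a defect-free process. Indeed, the form $\sum_{i,l}\int\varphi_l\overline{\psi_i}\,d\mu_{il}$ on finite sequences of continuous functions is positive semidefinite, being a limit of such forms. On the associated Hilbert space, multiplication by $\zeta$ is a normal operator, and the coordinate sequences serve as the $b_j$. Inner products of these vectors and norms of the residuals in \eqref{eq:free} are continuous functions of the record. Now \eqref{eq:energy} gives $d_j\to0$ and $h_j^2\ge D_j\ge D_1>0$ for the original process, so all the defining properties hold in the limit.

The quantities $\int\varphi\,d\sigma_0$ and $T_0(k,\nu)$ are also continuous functions of the record. By \eqref{eq:sigma}, \eqref{eq:T}, and \eqref{eq:drift}, they change by $o(1)$ across $I_m$. Hence \emph{all limit points have the same $\sigma$ and the same $T$}.

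\emph{Step 2: finitely many types.}
By Birkhoff's ergodic theorem, for $P$-almost every record, either $H^*H=HH^*$ or the nonzero columns of the commutator have positive asymptotic density. By Lemma~\ref{lem:dich}, almost every record falls under Lemma~\ref{lem:finite} or Lemma~\ref{lem:normal}. Since $\sigma$ and $T$ are fixed, only finitely many types occur. Let $\mathcal V$ be the sum of the corresponding spaces from Lemma~\ref{lem:average}. It is a finite-dimensional space of algebraic functions.

The height condition of Lemma~\ref{lem:average} holds for almost every record. In the finite-dimensional case it is part of Lemma~\ref{lem:finite}. In the normal case, fix one of the finitely many fields $\F$ and an integer $n$, and let $\mathcal P_n\subset\mathcal B$ consist of the polynomials in $(z,w(z))$ of degree at most $n$. A ratio $r_i$ has height at most $n$ exactly when $a=r_ia'$ for some nonzero pair $(a,a')\in\mathcal P_n^2$. Normalizing the pair shows that this is a closed condition on the limit points. By Poincar\'e's recurrence theorem, almost every record for which all $r_i$ with $|i|\le t$ satisfy the condition has infinitely many forward shifts that do so too. Each record in the normal case satisfies it for some $n$. Along those shifts, $y_j/p_{j+1}$ has bounded height.

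\emph{Step 3: averaging.}
Let $\ell$ be a bounded linear functional on $\mathcal B$ that vanishes on $\mathcal V$. By Birkhoff's theorem, the averages of $\ell(\phi_0),\dots,\ell(\phi_j)$ converge almost everywhere, and by \eqref{eq:expect} their limit has mean $\ell(\Cau)$. By Lemma~\ref{lem:average}, the limit is zero almost everywhere. Thus $\ell(\Cau)=0$ for every such $\ell$, and $\Cau\in\mathcal V$. This makes $\Cau$ algebraic, contrary to the assumption.
\end{proof}

\subsection{Polygonal spectra}

\begin{corollary}[Polygons]\label{cor:polygon}
Let $A$ be bounded and normal, let $\mu$ be regular, and let $\partial\Omega$ be a simple closed polygon. Then the hypotheses of Theorem~\ref{thm:main} hold. If $t\in\{0,1\}$, its lower bound improves to $\|B_m^\dagger\|\ge e^{cm}$ for all large $m$.
\end{corollary}

\begin{proof}
Suppose that $\Cau$ is algebraic. Let $Z\subset\C$ be the finite set of points over which its complete analytic continuation has a branch point or a pole. This set is nonempty, for otherwise $\Cau$ would be a polynomial, whereas $\Cau(z)\sim1/z$.

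Let $\iota(z)=a+e^{i\theta}\overline{(z-a)}$ be the reflection in the line through an edge. The Green function vanishes on the edge and extends across it by $g\circ\iota=-g$. Differentiation gives $\Cau(z)=-e^{-i\theta}\overline{\Cau(\iota(z))}$ there. The complete algebraic function therefore coincides with its reflection, and $\iota(Z)=Z$. So the centroid of $Z$ lies on the line through every edge. These lines have no common point, and hence $\Cau$ is not algebraic. The other hypotheses are immediate.

If $\log\|B_m^\dagger\|=o(m)$ along a sequence, Lemma~\ref{lem:window} applies with a suitable $L$. For $t=0$ it gives $\Cau=1/z$, which we have just excluded. For $t=1$ we have $\phi_j=1/(z-h_{jj})$, where $h_{jj}\in\conv K$ is the mean of the probability measure $|p_j|^2d\mu$ and $h_j^2$ is its variance. Let $v$ be a vertex of $\conv K$. There are $\beta\in\C$ and $C>0$ such that $|\zeta-v|^2\le C\operatorname{Re}(\beta(\zeta-v))$ on $K$. Consequently,
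\[
0<D_1\le h_j^2\le\int|\zeta-v|^2|p_j|^2d\mu\le C|\beta|\,|h_{jj}-v|.
\]
The $\phi_j$ are thus uniformly bounded near $v$. By Vitali's theorem, \eqref{eq:mean} holds throughout $\C\setminus\conv K$, so $\Cau$ is bounded near $v$ in that set. But $\Omega$ has an angle $\vartheta>\pi$ at $v$, and the Schwarz--Christoffel formula gives $|\Cau(z)|\asymp|z-v|^{\pi/\vartheta-1}\to\infty$. This is a contradiction.
\end{proof}

\section{Consequences for adaptive restarting}\label{sec:restart}

\subsection{The length of a restart cycle}

The adaptive Arnoldi and harmonic Arnoldi methods of \cite[Section~4]{GLN} run \eqref{eq:rec} and test whether $\kappa(SB_{j+1})>\tau$ at least every fifth step, where $S$ is the current sketch. A cycle ends when the test succeeds or when $j$ reaches $m_{\max}$. After the first cycle, $m_{\max}$ is replaced by the length of that cycle. We assume that, at each test in the first cycle, $S$ is an $\varepsilon$-subspace embedding for the range of $B_{j+1}$, with a fixed $\varepsilon<1$. These subspaces do not depend on the sketches, so the usual guarantees for oblivious embeddings are applicable.

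\begin{corollary}[Restart lengths]\label{cor:restart}
Let $A_N$ be normal matrices of uniformly bounded norm. Suppose that the spectral measures of their normalized starting vectors converge weakly to a measure $\mu$ as in Theorem~\ref{thm:main}. Fix $t$ and make the embedding assumption above. There are $c,C>0$ such that the following holds for every sufficiently large $\tau$, all $N\ge N_0(\tau)$, and every $m_{\max}$. Every cycle has length at most $C\log^2\tau$, and the first has length at least $\min\{m_{\max},c\log\tau\}$. If $\partial\Omega$ is a simple closed polygon and $t\le1$, the upper bound improves to $C\log\tau$.
\end{corollary}

\begin{proof}
For fixed $m$, the Gram matrix of $B_m$ is a function of finitely many moments of the spectral measure. This function is continuous at $\mu$, where no breakdown occurs. The condition numbers for $A_N$ therefore converge to those for $\mu$. The embedding changes a condition number by a factor of at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$. Theorem~\ref{thm:main} and Corollary~\ref{cor:polygon} now give the bounds for the first cycle, and no later cycle is longer.
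\end{proof}

For a concrete family, let $Z_n$ be the cyclic shift of order $n$, fix $\delta,\gamma>0$, and take
\[
A_N=\delta I+(2I-Z_n-Z_n^\top)\otimes I+\gamma\,I\otimes(Z_n-Z_n^\top),\qquad b=e_1,\qquad N=n^2.
\]
This periodic five-point stencil has diffusion in one direction and convection in the other. It is normal and positive real, so the adaptive harmonic method converges for Stieltjes functions \cite[Section~5.1]{GLN}. The spectral measures converge to a product of arcsine distributions on the rectangle $[\delta,\delta+4]+i[-2\gamma,2\gamma]$. The limit has a density bounded below and is therefore regular. For every fixed $t$, all cycles have length $O(\log^2\tau)$ once $N$ is large, however large $m_{\max}$ is and however slowly the method converges.

\subsection{Spectra that never trigger a restart}

Theorem~\ref{thm:main} needs an exceptional class. Lines are exceptional for $t\ge2$, because the process is then the Lanczos process. The following result gives further examples, which include curves other than ellipses as soon as $t\ge3$.

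\begin{theorem}[Bounded condition numbers on exceptional curves]\label{thm:except}
Let $t\ge1$ and $\psi(s)=s+\sum_{k=0}^{t-1}c_ks^{-k}$, and put $\gamma=\sum_{k=1}^{t-1}|c_k|$. Let $A$ be multiplication by $\psi$ on $L^2$ of the unit circle with normalized arclength, and let $b_1=1$. If $\gamma$ is small enough in terms of $t$, then $\sup_m\kappa(B_m)\le1+C_t\gamma$.
\end{theorem}

\begin{proof}
Write $b_j=s^{j-1}u_j$, where $u_j$ is a polynomial in $1/s$. All error terms below are in the supremum norm, with constants depending only on $t$. The vectors do not depend on $c_0$, and $u_j=1$ when $\gamma=0$. By smooth dependence on the coefficients, $u_j=1+O(\gamma)$ for $j\le t+1$. For $j\ge t+1$, put
\[
\epsilon_j=\max_{j-t<i\le j}\|u_i-u_{i-1}\|_\infty,\qquad \delta_j=\max_{i\le j}\|u_i-1\|_\infty.
\]
We have
\[
Ab_j-\sum_{k=0}^{t-1}c_kb_{j-k}=s^ju_j+O(\gamma\epsilon_j).
\]
For $0\le k\le t-1$, the relation $b_j\perp b_{j-k-1}$ means that $s^{k+1}u_j\perp u_{j-k-1}$. Also, $s^{k+1}$ is orthogonal to all polynomials in $1/s$. Hence
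\[
\langle s^ju_j,b_{j-k}\rangle=\langle s^{k+1}(u_j-1),\,u_{j-k}-u_{j-k-1}\rangle=O(\delta_j\epsilon_j).
\]
The vector $s^ju_j$ has unit norm. While $\gamma+\delta_j$ is small, orthogonalization and normalization therefore give
\[
\|u_{j+1}-u_j\|_\infty\le C(\gamma+\delta_j)\epsilon_j\le\epsilon_j/2.
\]
Then $\epsilon_j$ at least halves every $t$ steps. This keeps $\delta_j=O(\gamma)$ and closes the induction for small $\gamma$. It follows that $u_j\to u_\infty=1+O(\gamma)$ and that $\sum_j\|u_j-u_\infty\|_\infty=O(\gamma)$. Thus $B_m$ differs from the orthonormal basis $[1\ s\ \cdots\ s^{m-1}]$ by $O(\gamma)$ in operator norm.
\end{proof}

For small $\gamma$, the map $\psi$ is univalent outside the unit circle and $\mu$ is the equilibrium measure of the image curve, which is regular. Here $\Cau(\psi(s))=1/(s\psi'(s))$, so $\Cau$ is algebraic, as Theorem~\ref{thm:main} requires. The corresponding finite matrices are the circulants $\psi(Z_N)$.

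\section{Conclusions}\label{sec:concl}

For a normal operator, the truncated Arnoldi process is isospectral up to a square-summable defect. With a regular spectral measure whose support has positive capacity, this forces root-exponential growth of the basis condition number for every fixed $t$, unless the support lies on a line or has an algebraic equilibrium Cauchy transform. For large normal matrices approximating a regular measure with polygonal outer boundary, and with accurate sketches, the adaptive methods of \cite{GLN} are therefore confined to cycles of length $O(\log^2\tau)$. For $t\le1$ the sharp order is $\log\tau$.

Three questions remain open. First, for $t\ge2$ there is a gap between $\log\tau$ and $\log^2\tau$. The square root enters only in \eqref{eq:drift}, where a square-summable defect must control a first-order drift. Second, the constant $c$ comes from a compactness argument, and its dependence on $t$ is unknown. Third, the conservation laws use normality, so the results do not cover the nonnormal test matrices of \cite{GLN}. Thick restarting, which changes the process in later cycles, is not covered either.

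\end{document}
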